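\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm, enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\syn}{syn}

\begin{document}
\title{Fixed-Parity Gates and the\\ Communication Cost of Synergy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
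Down and Mediano call a system fixed-parity when its outcome space determines the sign of its co-information. We ask what such a guarantee allows the holders of the variables to do. Let $Z=f(X,Y)$ be a finite gate with $n$ outputs, possibly defined on only some input pairs, and let $s$ be the largest value of $-I(X;Y;Z)$ over all distributions on those pairs. We show that, for any fixed $\eps>0$, two parties holding $X$ and $Y$ can confine $Z$ to a list of at most $(1+\eps)2^s$ values with no error and $O(2^s\log^2 n)$ expected bits of communication, however large their inputs are. In particular, if the gate is positive fixed-parity, or if $s$ stays a fixed amount below the one bit of XOR, then $Z$ can be computed with $O(\log^2 n)$ expected bits, or $O(\log^3 n)$ bits deterministically. At exactly one bit there is no bound in terms of $n$, and the exponent $2$ cannot be lowered. The proof rests on an exact description of $s$ as the advantage of shared over private randomness in guessing $Z$.
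\end{abstract}

\section{Introduction}

The co-information $I(X;Y;Z)$ can take either sign, and a negative value is commonly read as an excess of synergy over redundancy \cite{williams}. Building on their logarithmic decomposition of entropy \cite{dmlog}, Down and Mediano \cite{dm} represent the co-information by an ideal of subsets of the outcome space. They call a system \textbf{fixed-parity} if the sign is the same for every distribution on that space, and they show that XOR is the only negative fixed-parity gate $Z=f(X,Y)$ defined on all pairs of inputs.

Here we ask what follows from knowing the sign. Suppose that Alice holds $X$ and Bob holds $Y$, and that the gate is positive fixed-parity. More generally, suppose that $-I(X;Y;Z)\leq s$ for every distribution on the allowed input pairs. \textit{Can they find $Z$ without saying much?}

We show that all but about $s$ bits of $Z$ can be found at a cost which does not depend on the size of the inputs. If the gate has $n$ outputs and $\eps>0$ is fixed, a zero-error protocol narrows $Z$ to at most $(1+\eps)2^s$ candidates using $O(2^s\log^2 n)$ expected bits (theorem \ref{THM_Main}). When $s<1$ it finds $Z$ itself, using
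\begin{equation}
O\Big(\log^2 n+\log\frac{1}{1-s}\Big)
\end{equation}
expected bits. The one bit of synergy in XOR is the exact threshold for this behaviour.

\begin{example}
A gate with two outputs has $s\leq1$, with equality as soon as its table contains a copy of XOR. Almost every large Boolean table therefore has $s=1$, and such tables are arbitrarily expensive to compute. Just below the threshold lies the gate which compares two numbers in $\{1,\ldots,N\}$. For $N=2$ this is the OR gate up to relabelling. It has $s\leq 1-1/(4N^2)$ and needs $\log N$ bits. We verify these claims in section \ref{SEC_Limits}.
\end{example}

The closest earlier results assume that the gate is built from rectangles. Aho, Ullman and Yannakakis \cite{auy} gave a deterministic protocol of cost $O(\log^2 n)$ for a function whose table is partitioned into $n$ constant rectangles. Karchmer, Newman, Saks and Wigderson \cite{knsw}, with an improvement by Grolmusz and Tardos \cite{gt}, allow up to $\rho$ rectangles to overlap, at a cost polynomial in $\rho$ and $\log n$. Gavinsky \cite{gavinsky} instead bounds the number of overlap patterns.

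Such structure is known to limit synergy. Disjoint rectangles give $s=0$ by an inequality of Kaced, Romashchenko and Vereshchagin \cite{krv}, and overlap $\rho$ gives $s\leq\log\rho$ by the Shannon form of an inequality of Romashchenko and Zimand \cite{rz}. Our result says that the information inequality alone is enough to give a protocol. It replaces $\rho$ by $2^s$, which is never larger and can equal $1$ when $\rho=n$. The price of this generality is the use of private coins, or a somewhat larger cost without them.

A second line of work links the sign of the co-information to Bayesian agreement. Kong and Schoenebeck \cite{ks} use it to show that agents with conditionally independent signals have pooled their information once they agree, and Frongillo, Neyman and Waggoner \cite{fnw} prove related results for substitutable signals. Those agents share a prior and announce beliefs or summaries of them. Our parties have no prior, and they must be correct on every input.

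In section \ref{SEC_Guessing} we describe synergy through a guessing game. Section \ref{SEC_Protocols} turns this into protocols, section \ref{SEC_Limits} shows how far they are optimal, and section \ref{SEC_More} treats more than two inputs. Background is collected in appendix \ref{APP_Background} and proofs in appendix \ref{APP_Proofs}. Logarithms are to base 2, and all implied constants are absolute.

\section{A Guessing Perspective on Synergy}
\label{SEC_Guessing}

\subsection{The synergy of a gate}

\begin{definition}
A \textbf{gate} is a function $f:\Omega\to\cZ$, where $\cX,\cY,\cZ$ are finite, $n=|\cZ|\geq2$, and the outcome space $\Omega\subseteq\cX\times\cY$ is non-empty. A distribution $p$ on $\Omega$ gives variables $X$, $Y$ and $Z=f(X,Y)$, and we write
\begin{align}
\syn(p)&=-I(X;Y;Z)\notag\\
&=H(Z|X)+H(Z|Y)-H(Z).
\end{align}
The \textbf{maximal synergy} of the gate is $s=\max_p\syn(p)$. We write $s_K$ for the maximum over those $p$ under which $Z$ takes at most $K$ values.
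\end{definition}

We have $0\leq s_K\leq s\leq\log n$. The gate is \textbf{positive fixed-parity} if $I(X;Y;Z)\geq0$ for every $p$, that is, if $s=0$.

Suppose that Alice and Bob must each guess $Z$ in silence, and that they win if both are right. With shared randomness they can draw one common guess from any distribution $r$ on $\cZ$, and so win with probability $r(z)$ whenever the output is $z$. Our first result says that $s$ measures how much of this guarantee is lost when they must guess independently.

\begin{theorem}
\label{THM_Duality}
Let $K\geq1$ and $\sigma\in\R$. Then $s_K\leq\sigma$ if and only if, for every distribution $r$ on $\cZ$ supported on at most $K$ values, there are distributions $a_x$ $(x\in\cX)$ and $b_y$ $(y\in\cY)$ on $\cZ$ such that
\begin{equation}
\label{EQ_Duality}
a_x(z)\,b_y(z)\geq 2^{-\sigma}r(z)
\end{equation}
whenever $(x,y)\in\Omega$ and $z=f(x,y)$.
\end{theorem}

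We call $a$ and $b$ \textbf{guessing rules} for $r$. A gate is thus positive fixed-parity exactly when independent guesses can match every shared guess. The proof is a convex duality of the kind used for entropy splitting \cite{cklms} and Brascamp--Lieb inequalities \cite{cce}.

\subsection{Rectangles and degree 2 ideals}

Let $N(x)$ be the set of outputs which occur on $\Omega$ together with Alice's input $x$, and define $N(y)$ likewise. Each output $z$ determines the rectangle of pairs $(x,y)$ with $z\in N(x)\cap N(y)$. The largest overlap of these rectangles is the \textbf{thickness}
\begin{equation}
\rho=\max_{x\in\cX,\,y\in\cY}|N(x)\cap N(y)|.
\end{equation}
The following bound is due to \cite{krv} for $\rho=1$, and to \cite{rz} in general, where it is stated for Kolmogorov complexity.

\begin{proposition}
\label{PROP_Thickness}
Every gate satisfies $2^s\leq\rho$.
\end{proposition}

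The thickness depends on pairs outside $\Omega$, which the synergy never sees. The two can be far apart.

\begin{example}
View $\Omega$ as a bipartite graph with edges labelled by $f$. If it is a disjoint union of stars, let each leaf guess the label of its edge and each centre guess from $r$. Theorem \ref{THM_Duality} gives $s=0$. Yet the labels can be chosen so that every subset of $\cZ$ occurs as some $N(x)\cap N(y)$, and then $\rho=n$.

If $\Omega$ is any forest, root each tree. Let each vertex guess from $r$ with probability $1/2$, and otherwise guess the label of the edge to its parent, if it has one. This gives $s\leq2$ for every labelling.
\end{example}

On pairs inside $\Omega$, the overlap is governed by the co-information ideal $\Delta X\cap\Delta Y\cap\Delta Z$ of \cite{dm}.

\begin{lemma}
\label{LEM_Degree}
The co-information ideal of a gate has degree 2 if and only if $N(x)\cap N(y)=\{f(x,y)\}$ for all $(x,y)\in\Omega$. This holds whenever $s_3<\log(4/3)$.
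\end{lemma}

So when the ideal has degree 2, a proposed output can be checked with one bit from each party. The difficulty lies in finding the right value to propose.

\section{Protocols for Gates of Bounded Synergy}
\label{SEC_Protocols}

A \textbf{list protocol} ends with a list of outputs, determined by the messages sent, which contains $f(x,y)$ for every $(x,y)\in\Omega$. This is the enumeration task of \cite{abgkt}. We first obtain a moderately short list by exchanging guesses, and then prune it.

\subsection{Exchanging guesses}

Fix $m\geq1$ and put $K=2m+1$ and $\lambda=2^{-s_K}/K$. For each non-empty $L\subseteq\cZ$ with $|L|\leq K$, the parties agree in advance on guessing rules $a^L,b^L$ for the uniform distribution on $L$, with $\sigma=s_K$. Thus
\begin{equation}
\label{EQ_Lambda}
a^L_x(z)\,b^L_y(z)\geq\lambda\quad\text{whenever } z=f(x,y)\in L.
\end{equation}

\begin{definition}
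In the \textbf{guessing protocol}, Alice keeps private weights $\alpha_t$ on $\cZ$ with total $A_t$, and Bob keeps weights $\beta_t$ with total $B_t$. All weights start at 1. Round $t\geq1$ has three steps.
\begin{enumerate}
\item Each party announces $m$ independent guesses, drawn in proportion to their current weights (or arbitrary guesses if these all vanish). Let $G$ be the set of values announced in this round.
\item Values in $G$ receive weight 0. For $z\notin G$,
\begin{align*}
\alpha_t(z)&=\alpha_{t-1}(z)\,a_x^{G\cup\{z\}}(z),\\
\beta_t(z)&=\beta_{t-1}(z)\,b_y^{G\cup\{z\}}(z).
\end{align*}
\item Each party says whether their total is below $\lambda^{t/2}$. If both are, they stop and return all values announced so far.
\end{enumerate}
\end{definition}

Each candidate $z$ is scored by how well it competes with the guesses just announced. By \eqref{EQ_Lambda}, the true output cannot score badly for both parties. A typical candidate, however, is no better than the $m$ guesses drawn from the same weights, as the next lemma shows. This leave-one-out symmetry, and its use with reweighting, are familiar from randomised linear programming \cite{clarkson, gw}.

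\begin{lemma}
\label{LEM_Exchange}
Let $(a^L)$ be any family of distributions on $\cZ$ indexed by subsets $L\subseteq\cZ$. Let $w$ be a distribution on $\cZ$, let $U$ be the set of values of $m$ independent samples from $w$, and fix $V\subseteq\cZ$. Then
\begin{equation}
\E\sum_{z\notin U\cup V}w(z)\,a^{U\cup V\cup\{z\}}(z)\leq\frac1{m+1}.
\end{equation}
\end{lemma}

\begin{theorem}
\label{THM_Guessing}
On every input in $\Omega$, any list returned by the guessing protocol contains the true output. The probability that the protocol has not stopped after $t$ rounds is at most $2n\theta^t$, where
\begin{equation}
\theta=\frac{\sqrt{(2m+1)\,2^{s_{2m+1}}}}{m+1}.
\end{equation}
\end{theorem}

\begin{example}
For a positive fixed-parity gate, one guess each per round suffices, since $m=1$ gives $\theta=\sqrt3/2$. By lemma \ref{LEM_Degree} the guesses can be checked, so $Z$ is found with $O(\log^2n)$ expected bits. This uses only $s_3=0$, so it is enough to know the sign of the co-information on distributions with at most three outputs.
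\end{example}

The coins can be removed by replacing a random choice with a short list of alternatives, as in \cite{ly}.

\begin{proposition}
\label{PROP_Deterministic}
Every gate has a deterministic list protocol with lists of size $O(2^s\log n)$ and cost $O(4^s\log^3n)$.
\end{proposition}

\subsection{Pruning the list}

Once the list is short, Alice can afford to send a rounded copy of a whole guessing rule.

\begin{lemma}
\label{LEM_Prune}
Let $0<\eps\leq1$, and suppose that both parties know a list $L$ containing the true output. With $O(|L|\log(2/\eps))$ bits and no randomness they can find a list $L'\subseteq L$ which still contains it, with
\begin{equation}
|L'|\leq\sqrt{(1+\eps)\,2^s\,|L|}.
\end{equation}
\end{lemma}

Iterating this step gives our main result.

\begin{theorem}
\label{THM_Main}
Let $f$ be a gate with $n$ outputs and maximal synergy $s$, and let $0<\eps\leq1$. There is a zero-error private-coin protocol whose lists have at most $(1+\eps)2^s$ elements and whose expected cost is
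\begin{equation}
O\big(2^s\log^2n+2^s(s+1)\log(2/\eps)\big).
\end{equation}
There is also a deterministic protocol with the same guarantee, with $4^s\log^3n$ in place of the first term.
\end{theorem}

Write $R_0(f)$ and $D(f)$ for the zero-error and deterministic costs of computing $f$ exactly.

\begin{corollary}
\label{COR_Exact}
Let $f$ be a gate with $n$ outputs and maximal synergy $s$.
\begin{enumerate}[label=(\roman*)]
\item If $s<1$, then
\begin{align*}
R_0(f)&=O\big(\log^2n+\log\tfrac1{1-s}\big),\\
D(f)&=O\big(\log^3n+\log\tfrac1{1-s}\big).
\end{align*}
\item If the co-information ideal has degree 2, then $R_0(f)=O(2^s\log^2n)$ and $D(f)=O(4^s\log^3n)$.
\end{enumerate}
\end{corollary}

In the other direction, the transcript of a deterministic protocol is itself a positive fixed-parity gate. Fixed parity therefore describes deterministic communication up to a polynomial.

\begin{corollary}
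\label{COR_Refinement}
Let $f$ be a non-constant gate, and let $n^+$ be the least number of outputs of a positive fixed-parity gate on $\Omega$ whose output determines that of $f$. Then
\begin{equation}
\log n^+\leq D(f)\leq O(\log^3n^+).
\end{equation}
\end{corollary}

\begin{remark}
In a general finite system of three variables, $Z$ need not be a function of $(X,Y)$. Keeping one allowed value of $Z$ for each allowed pair gives a gate, and it can only remove distributions. So in any positive fixed-parity system in which $Z$ has $n$ values, the holders of $X$ and $Y$ can agree on a value of $Z$ compatible with their inputs using $O(\log^2n)$ expected bits.
\end{remark}

\section{Limits of the Bounds}
\label{SEC_Limits}

We now test each part of these bounds. One of the examples is the \textbf{intersection gate}, whose inputs are subsets $x,y\subseteq\{1,\ldots,n\}$ with exactly one common element, and whose output is that element.

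\begin{theorem}
\label{THM_Limits}
The following lower bounds hold even with shared randomness.
\begin{enumerate}[label=(\roman*)]
\item For each integer $q\geq2$ there are gates with $n=q$ and $s=\log q$ for which zero-error protocols with lists of size $q-1$ need arbitrarily large expected cost.
\item The gate $f(x,y)=\mathbf 1[x\geq y]$ on $\{1,\ldots,N\}^2$ has $s\leq1-1/(4N^2)$, and
\[
R_0(f)\geq\log N\geq\tfrac12\log\tfrac1{1-s}-1.
\]
\item The intersection gate has a degree 2 ideal and satisfies $2^{s_K}\leq(K+3)/4$ for every $K$, while $R_0(f)\geq cn$ for an absolute constant $c>0$.
\item There are positive fixed-parity gates with $n\to\infty$ and $R_0(f)\geq(\log n)^{2-o(1)}$.
\end{enumerate}
\end{theorem}

The lower bounds on cost are classical or standard. Those in (iii) and (iv) come from \cite{razborov} and \cite{anshu}. Our part is to estimate the synergy of the examples.

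Part (i) shows that the list size in theorem \ref{THM_Main} cannot be reduced below $2^s$ when this is an integer. The case $q=2$ is the XOR threshold. Part (ii) shows that the cost must grow logarithmically as that threshold is approached. Part (iv) shows that the exponent 2 is optimal, already at $s=0$.

By part (iii), the factor $2^s$ in corollary \ref{COR_Exact}(ii) cannot be replaced by $2^{\gamma s}$ for any $\gamma<1$, whatever the power of $\log n$. It also shows that theorem \ref{THM_Guessing} is nearly tight. The condition $\theta<1$ reads $2^{s_K}<(K+1)^2/(4K)$, and the expensive intersection gate exceeds this bound by less than $1/4$.

\section{Gates with More Inputs}
\label{SEC_More}

Now let $k\geq2$ parties hold one input each and write their messages on a common blackboard. For a gate $f$ on $\Omega\subseteq\cX_1\times\cdots\times\cX_k$, we define $s$ and $s_K$ as before using the whole-minus-sum synergy (see \cite{gk}),
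\begin{align}
\label{EQ_WMS}
\syn(p)&=I(X_1,\ldots,X_k;Z)-\sum_{i=1}^kI(X_i;Z)\notag\\
&=\sum_{i=1}^kH(Z|X_i)-(k-1)H(Z).
\end{align}
This agrees with $-I(X;Y;Z)$ for $k=2$, although for larger $k$ it is no longer a co-information. The list size, and with it the one-bit threshold, is unchanged. The cost acquires a large factor, which turns out to be necessary.

\begin{theorem}
\label{THM_Many}
Let $0<\eps\leq1$. Every gate with $k$ inputs, $n$ outputs and maximal whole-minus-sum synergy $s$ has a zero-error private-coin protocol with lists of size at most $(1+\eps)2^s$ and expected cost at most
\begin{equation}
k^{k+O(1)}\,2^s\big(\log^2n+(s+1)\log(2/\eps)\big).
\end{equation}
Conversely, for all large $k$ there is a gate with $n\leq k^k$ and $2^s\leq3/2$ which needs $k^{k-O(1)}$ expected bits to compute with zero error.
\end{theorem}

\section{Conclusion}

We have given positive fixed parity an operational meaning. For a finite gate it says that private guesses of the output can do as well as a shared random guess, and this alone yields a protocol whose cost is polylogarithmic in the number of outputs. The conclusion survives any fixed amount of synergy below that of XOR, and it fails at XOR's one bit. Above this level, the maximal synergy bounds how many candidates need remain.

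For positive fixed-parity gates, the worst-case zero-error cost is $(\log n)^{2-o(1)}$. We have not determined the worst-case deterministic cost, whose exponent lies between 2 and 3. We have also counted only communication, and we make no claim about the time needed to compute the guessing rules.

\appendices

\section{Background on Ideals and Protocols}
\label{APP_Background}

In \cite{dm, dmlog}, an \textbf{atom} is a set of at least two outcomes, and its \textbf{degree} is its size. The \textbf{content} $\Delta X$ is the set of atoms on which $X$ is not constant. The \textbf{co-information ideal} $J=\Delta X\cap\Delta Y\cap\Delta Z$ is closed under taking supersets, and its signed measure is $I(X;Y;Z)$. It has \textbf{degree 2} if all of its minimal elements are pairs. We allow $J$ to be empty here.

We use the standard model of communication \cite{kn}. Both parties know the gate, and local computation is free. A \textbf{zero-error} protocol may use random choices, but on every input in $\Omega$ it stops with a correct answer with probability 1. Its cost is the largest expected number of bits sent, over all inputs in $\Omega$.

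In a deterministic protocol, the inputs giving any one transcript form a rectangle. The transcripts are prefix-free, so under any input distribution their mean length is at least their entropy. For almost every value of its coins, a zero-error protocol becomes a deterministic protocol which is correct on all of $\Omega$. Lower bounds on mean deterministic cost therefore apply to zero-error protocols.

We use the following published results, and only for lower bounds. Shared randomness is allowed in both.

\begin{theorem}[\cite{razborov} for $k=2$, \cite{gronemeier} in general]
\label{THM_Disjointness}
Let $k$ parties hold subsets of $\{1,\ldots,n\}$ which are either pairwise disjoint, or pairwise disjoint apart from one element common to all. There are absolute constants $c,\eta>0$ such that any blackboard protocol which distinguishes these cases with error probability at most $\eta$ sends at least $cn/k$ bits in the worst case.
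\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{anshu}}]
\label{THM_Anshu}
There is a sequence of total Boolean functions, whose tables can be partitioned into $n\to\infty$ constant rectangles, with bounded-error randomised communication complexity at least $(\log n)^{2-o(1)}$.
\end{theorem}

\section{Proofs for Results}
\label{APP_Proofs}

\subsection*{Proof of Theorem \ref{THM_Duality}}
\begin{proof}
We treat $k$ inputs, with $\syn$ as in \eqref{EQ_WMS}. A family of rules $a$ assigns a distribution $a_{i,x_i}$ on $\cZ$ to each input $x_i$ of each party $i$. For $\omega=(x_1,\ldots,x_k)\in\Omega$, put $\pi_a(\omega)=\prod_ia_{i,x_i}(f(\omega))$. The general form of \eqref{EQ_Duality} is
\begin{equation}
\label{EQ_DualityK}
\pi_a(\omega)\geq2^{-\sigma}\,r(f(\omega))^{k-1}\quad\text{for all }\omega\in\Omega.
\end{equation}

Suppose that such rules exist for every admissible $r$. Given $p$ under which $Z$ takes at most $K$ values, let $r$ be the law of $Z$. By Gibbs' inequality,
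\[
\sum_iH(Z|X_i)\leq\E_p[-\log\pi_a]\leq\sigma+(k-1)H(Z).
\]
Hence $s_K\leq\sigma$.

Conversely, suppose that $s_K\leq\sigma$, and fix $r$. Let $\Omega_r$ be the set of outcomes with $r(f(\omega))>0$. Outside this set \eqref{EQ_DualityK} is trivial, so we may assume that it is non-empty. Define
\[
C=\{v\in\R^{\Omega_r}:\ \pi_a\geq2^{-v}\text{ on }\Omega_r\text{ for some }a\}.
\]
This set is non-empty and closed upwards. It is topologically closed because the set of rules is compact, and it is convex because the logarithm is concave. We must show that it contains the vector
\[
u(\omega)=\sigma-(k-1)\log r(f(\omega)).
\]

If it does not, there is a non-zero $p\in\R^{\Omega_r}$ with $\langle p,u\rangle<\inf_{v\in C}\langle p,v\rangle$. As $C$ is closed upwards, $p$ is non-negative, and we scale it to be a distribution. Take $a_{i,x_i}$ to be the conditional law of $Z$ given $X_i=x_i$ (arbitrary if undefined), mixed with the uniform distribution with weight $\delta>0$. Then $-\log\pi_a\in C$, and letting $\delta\to0$ gives
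\[
\inf_{v\in C}\langle p,v\rangle\leq\sum_iH(Z|X_i).
\]
Gibbs' inequality also gives $\langle p,u\rangle\geq\sigma+(k-1)H(Z)$. Thus $\syn(p)>\sigma$. But $Z$ takes at most $K$ values under $p$, which is a contradiction.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_Thickness}}
\begin{proof}
We include the argument for completeness. Given $p$, put $\tilde p(x,y,z)=p(x,z)p(y,z)/p(z)$ for $p(z)>0$. This distribution has the same $(X,Z)$ and $(Y,Z)$ marginals as $p$, so by Jensen's inequality
\begin{align*}
\syn(p)&=\E_{\tilde p}\log\frac{p(x)p(y)}{\tilde p(x,y,z)}\\
&\leq\log\sum_{\tilde p(x,y,z)>0}p(x)p(y).
\end{align*}
Every term has $z\in N(x)\cap N(y)$, so the sum is at most $\rho$.
\end{proof}

\subsection*{Proof of Lemma \ref{LEM_Degree}}
\begin{proof}
The condition on $N(x)\cap N(y)$ fails exactly when $\Omega$ contains three outcomes $(x,y)$, $(x,y')$, $(x',y)$ with
\begin{equation}
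\label{EQ_Corner}
f(x,y')=f(x',y)\neq f(x,y).
\end{equation}
Such a triple lies in $J$, while each of its pairs agrees on some variable. It is therefore a minimal element of degree 3.

Conversely, let $S$ be a minimal element of $J$ with $|S|\geq3$. For each $\omega\in S$, some variable is constant on $S\setminus\{\omega\}$. Two such sets overlap and cover $S$, so different outcomes $\omega$ must give different variables. Hence $|S|=3$, and its three pairs agree on $X$, $Y$ and $Z$ respectively. This is the configuration \eqref{EQ_Corner}.

Under the uniform distribution on such a triple, $H(Z|X)=H(Z|Y)=2/3$ and $H(Z)=\log3-2/3$. Its presence thus forces $s_3\geq2-\log3=\log(4/3)$.
\end{proof}

\subsection*{Proof of Lemma \ref{LEM_Exchange}}
\begin{proof}
Let $u_1,\ldots,u_m$ be the samples, draw one further independent sample $u_0$ from $w$, and put $L=V\cup\{u_0,\ldots,u_m\}$. For $0\leq j\leq m$, let $\xi_j=a^L(u_j)$ if $u_j$ lies outside $V$ and differs from all the other samples, and let $\xi_j=0$ otherwise.

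The expectation in the lemma is $\E\,\xi_0$. Since $L$ is a symmetric function of the samples, all of the $\xi_j$ have the same expectation. The non-zero $\xi_j$ are values of the single distribution $a^L$ at distinct points, so $\sum_j\xi_j\leq1$. Hence $\E\,\xi_0\leq1/(m+1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_Guessing}}
\begin{proof}
Let $z^*=f(x,y)$, and suppose that it is not announced in the first $t$ rounds. In each round, the set $G\cup\{z^*\}$ has at most $K$ elements and is used by both parties to score $z^*$. By \eqref{EQ_Lambda},
\begin{equation}
\label{EQ_Truth}
A_tB_t\geq\alpha_t(z^*)\,\beta_t(z^*)\geq\lambda^t.
\end{equation}
The totals cannot then both be below $\lambda^{t/2}$. So the protocol stops only after $z^*$ has been announced. This holds however the guesses are chosen.

To bound the duration, let the rounds continue indefinitely. Condition on the first $t-1$ rounds and on the set $V$ of Bob's guesses in round $t$. If $A_{t-1}>0$, Alice's guesses are independent samples from $w=\alpha_{t-1}/A_{t-1}$, and $A_t/A_{t-1}$ is exactly the sum in lemma \ref{LEM_Exchange}. If $A_{t-1}=0$, then $A_t=0$. It follows that $\E A_t\leq n(m+1)^{-t}$, and Markov's inequality gives
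\[
\PR(A_t\geq\lambda^{t/2})\leq n\big((m+1)\sqrt\lambda\big)^{-t}=n\theta^t.
\]
The same holds for $B_t$, and a union bound completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_Deterministic}}
\begin{proof}
Take $m=\lceil512\cdot2^s\rceil$, so that $\theta^2\leq2^{s+1}/(m+1)\leq1/256$. We change only the way in which the guesses are chosen.

Call a pair $(U,V)$ of $m$-tuples of outputs \textit{bad for Alice} if using them as the two parties' guesses would give $A_t>8A_{t-1}/(m+1)$. Define \textit{bad for Bob} in the same way. By lemma \ref{LEM_Exchange} and Markov's inequality, for each fixed $V$, Alice's random tuple $U$ is bad for her with probability at most $1/8$. The symmetric statement holds for Bob.

Let $R=\lfloor32m\ln n\rfloor+1$, and consider $R$ independent copies $U_1,\ldots,U_R$ of Alice's random tuple. For a fixed $V$, Hoeffding's inequality shows that more than $R/4$ of the pairs $(U_j,V)$ are bad for her with probability at most $e^{-R/32}<n^{-m}$. There are $n^m$ tuples $V$. Hence some choice of $U_1,\ldots,U_R$ has at most $R/4$ bad pairs for every $V$, and Alice sends the first such choice.

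By averaging over his own random tuple, Bob has a tuple $V$ for which at most $R/8$ of the pairs $(U_j,V)$ are bad for him. He sends the first such $V$, together with $R$ bits marking those pairs. Alice then names an index $j$ which is bad for neither party. The guesses of this round are $U_j$ and $V$, and the other tuples are discarded.

A round costs $O(Rm\log n)=O(4^s\log^2n)$ bits. After $t$ rounds,
\[
A_t,\,B_t\leq n\Big(\frac8{m+1}\Big)^t=n(8\theta)^t\lambda^{t/2}\leq n2^{-t}\lambda^{t/2}.
\]
The protocol therefore stops within $\log n+1$ rounds, with a list of at most $2m(\log n+1)$ values. It is correct by \eqref{EQ_Truth}.
\end{proof}

\subsection*{Proof of Lemma \ref{LEM_Prune}}
\begin{proof}
Let $\ell=|L|$, and let $a,b$ be agreed guessing rules for the uniform distribution on $L$, with $\sigma=s$. Alice sends the integers $c(z)=\lceil\ell a_x(z)/\eps\rceil$ for $z\in L$. They are non-negative and sum to at most $\ell(1+1/\eps)$, so the number of possible messages is at most
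\[
\binom{\lfloor\ell(2+1/\eps)\rfloor}{\ell}\leq\big(e(2+1/\eps)\big)^\ell.
\]
Put $\tilde a(z)=\eps c(z)/\ell$. Then $\tilde a\geq a_x$ on $L$, and $\sum_{z\in L}\tilde a(z)\leq1+\eps$. Using $\ell$ bits, Bob replies with
\[
L'=\{z\in L:\ \tilde a(z)\,b_y(z)\geq2^{-s}/\ell\}.
\]
This contains the true output by \eqref{EQ_Duality}. By the Cauchy--Schwarz inequality,
\[
|L'|\sqrt{2^{-s}/\ell}\leq\sum_{z\in L}\sqrt{\tilde a(z)\,b_y(z)}\leq\sqrt{1+\eps}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{THM_Main}}
\begin{proof}
Run the guessing protocol with $m=\lceil8\cdot2^s\rceil$. Then $\theta^2\leq2^{s+1}/(m+1)\leq1/4$, so the expected number of rounds is at most
\[
\sum_{t\geq0}\min(1,\,2n2^{-t})=O(\log n).
\]
Each round costs $O(2^s\log n)$ bits. We obtain a list $L_0$ of expected size $O(2^s\log n)$ at expected cost $O(2^s\log^2n)$. For the deterministic version, we obtain $L_0$ from proposition \ref{PROP_Deterministic} instead.

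While the current list has more than $8\cdot2^s$ elements, apply lemma \ref{LEM_Prune} with $\eps=1$. Each application at least halves the list, so together they cost $O(|L_0|)$ bits.

Finally, put $\tau=(1+\eps)2^s$, and apply the lemma with the given $\eps$ while $|L|>\tau$. Each step has $|L'|\leq\sqrt{\tau|L|}$, and therefore
\[
|L'|<|L|\quad\text{and}\quad|L'|-\tau\leq\tfrac12\,(|L|-\tau).
\]
After at most $\lceil s\rceil+3$ steps we have $|L|\leq\tau+1$. As list sizes are integers, at most one further step gives $|L|\leq\tau$. Each of these steps costs $O(2^s\log(2/\eps))$ bits.
\end{proof}

\subsection*{Proof of Corollary \ref{COR_Exact}}
\begin{proof}
For (i), take $\eps=(1-s)/2$ in theorem \ref{THM_Main}. Since $2^{1-s}\geq1+(1-s)\ln2>1+\eps$, the final list has fewer than two elements.

For (ii), take $\eps=1$. Each party then marks the elements of the list which lie in their own set $N(x)$ or $N(y)$, using $O(2^s)$ bits. By lemma \ref{LEM_Degree}, only the true output is marked twice.
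\end{proof}

\subsection*{Proof of Corollary \ref{COR_Refinement}}
\begin{proof}
The upper bound follows from corollary \ref{COR_Exact}(i) applied to the refining gate. For the lower bound, take the gate which returns the transcript of an optimal deterministic protocol for $f$. It determines $f$ and has at most $2^{D(f)}$ outputs. Distinct transcripts come from disjoint rectangles, so its thickness is 1. It is positive fixed-parity by proposition \ref{PROP_Thickness}.
\end{proof}

\subsection*{Proof of Theorem \ref{THM_Limits}}
\begin{proof}
(i) Choose $f:\{1,\ldots,N\}^2\to\{1,\ldots,q\}$ uniformly at random, and put $t=\lceil3q\ln N\rceil$. The probability that some $t\times t$ rectangle omits an output is at most
\[
qN^{2t}e^{-t^2/q}\leq qN^{-t},
\]
which tends to 0. With probability tending to 1, one of $\lfloor N/q\rfloor$ disjoint $q\times q$ blocks is a Latin square. For large $N$, fix a table which has such a block and in which no $t\times t$ rectangle omits an output. The uniform distribution on the block shows that $s=\log q$.

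In a deterministic protocol with lists of size $q-1$, the rectangle of each transcript omits an output, and so contains fewer than $tN$ inputs. Under the uniform distribution the transcript has entropy at least $\log(N/t)$. This bounds the expected cost from below and tends to infinity with $N$.

(ii) If $x<x'$ and the inputs $(x,x)$ and $(x',x')$ shared a transcript, so would $(x,x')$, whose output is different. Under the uniform distribution on the diagonal, the transcript therefore has entropy $\log N$. Hence $R_0(f)\geq\log N$.

To bound $s$, take any $p$ and put $\pi=\PR(Z=1)$. We may assume that $0<\pi<1$. Let $\delta_X$ be the total variation distance between the laws of $X$ given $Z=1$ and given $Z=0$, and define $\delta_Y$ likewise. The conditional mean of $X-Y$ is at least $0$ in the first case and at most $-1$ in the second, so $N(\delta_X+\delta_Y)\geq1$. Pinsker's inequality gives
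\[
I(X;Z)+I(Y;Z)\geq2\pi(1-\pi)(\delta_X^2+\delta_Y^2)\geq\frac{\pi(1-\pi)}{N^2}.
\]
With $d=\pi-1/2$, it also gives $H(Z)\leq1-2d^2$. Therefore
\[
\syn(p)\leq1-2d^2-\frac{1/4-d^2}{N^2}\leq1-\frac1{4N^2}.
\]

(iii) Since $N(x)\subseteq x$ and $N(y)\subseteq y$, the ideal has degree 2 by lemma \ref{LEM_Degree}. For later use we prove the other claims for $k$ parties, whose sets $x_1,\ldots,x_k$ are pairwise disjoint apart from one common element, the output. We claim that
\begin{equation}
\label{EQ_Intersection}
2^{s_K}\leq1+\frac{K-1}{k^k}.
\end{equation}

Let $r$ be supported on at most $K$ values. Put $g(z)=r(z)^{(k-1)/k}$ and $g(x)=\sum_{z\in x}g(z)$. A party holding $x$ guesses $z\in x$ with probability $g(z)/g(x)$, or arbitrarily if $g(x)=0$. Consider an outcome whose output $z$ has $r(z)>0$. By H\"older's inequality,
\[
\sum_ig(x_i)\leq kg(z)+\sum_{z'\neq z}g(z')\leq(k^k+K-1)^{1/k}.
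\]
The inequality of arithmetic and geometric means then gives $\prod_ig(x_i)\leq1+(K-1)/k^k$. All parties guess $z$ with probability $r(z)^{k-1}/\prod_ig(x_i)$, so \eqref{EQ_Intersection} follows from the criterion \eqref{EQ_DualityK}. For $k=2$ the bound is $(K+3)/4$.

Now suppose that this gate has a zero-error protocol of expected cost $C$. Given sets as in theorem \ref{THM_Disjointness}, run it for at most $C/\eta$ bits. If it returns an element, use $k$ further bits to check whether every party holds that element, and report an intersection only in that case. This never errs on disjoint sets, and by Markov's inequality it errs with probability at most $\eta$ on the others. Hence
\begin{equation}
\label{EQ_Reduction}
C/\eta+k\geq cn/k.
\end{equation}
For $k=2$ this gives the stated bound, after adjusting $c$.

(iv) For a function from theorem \ref{THM_Anshu}, take the gate which names the rectangle containing the input. It has thickness 1, so $s=0$ by proposition \ref{PROP_Thickness}. Its output determines the value of the function. Stopping a zero-error protocol at three times its expected cost gives a bounded-error protocol, so $R_0(f)\geq(\log n)^{2-o(1)}$.
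\end{proof}

\subsection*{Proof of Theorem \ref{THM_Many}}
\begin{proof}
Put $m=\lceil2^{s+1}k^{k-1}\rceil$, $K=km+1$ and $\lambda=2^{-s}K^{1-k}$. For each non-empty $L$ with $|L|\leq K$, take rules satisfying \eqref{EQ_DualityK} for the uniform distribution on $L$, with $\sigma=s$. Run the guessing protocol with $m$ guesses from each party per round, and stop when all $k$ totals are below $\lambda^{t/k}$.

Until the true output is announced, the product of its $k$ weights is at least $\lambda^t$, so the list returned is correct. Apply lemma \ref{LEM_Exchange} with $V$ the set of the other parties' guesses. Each total has expectation at most $n(m+1)^{-t}$ after $t$ rounds. Moreover,
\[
\frac1{\lambda(m+1)^k}\leq\frac{2^sk^{k-1}}{m+1}\leq\frac12.
\]
By Markov's inequality, the protocol lasts beyond round $t$ with probability at most $kn2^{-t/k}$. The expected number of rounds is thus $O(k\log(kn))$, and each costs $O(km\log n)$ bits. Both the expected cost and the expected size of the resulting list $L_0$ are at most $k^{k+O(1)}2^s\log^2n$.

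To prune a list $L$ of size $\ell$, take rules for the uniform distribution on $L$. Every party posts a rounded rule $\tilde a_i$ as in lemma \ref{LEM_Prune}, with accuracy $\delta=\eps/(2k)$. This costs $O(k\ell\log(4k/\eps))$ bits. The list
\[
L'=\Big\{z\in L:\ \prod_i\tilde a_i(z)\geq2^{-s}\ell^{1-k}\Big\}
\]
contains the true output. H\"older's inequality gives $\sum_{z\in L}\prod_i\tilde a_i(z)^{1/k}\leq1+\delta$, and $(1+\delta)^k\leq e^{\eps/2}\leq1+\eps$. With $\tau=(1+\eps)2^s$, it follows that
\[
|L'|\leq\tau^{1/k}\ell^{1-1/k}\leq\tau+(1-1/k)(\ell-\tau).
\]

First use $\eps=1$ while $\ell>4\cdot2^s$. In this range $\ell\leq2(\ell-\tau)$, so the successive list sizes sum to at most $2k|L_0|$. Then use the given $\eps$ until $\ell\leq\tau$. As in the proof of theorem \ref{THM_Main}, this takes $O(k(s+1))$ steps, each on a list of at most $4\cdot2^s$ elements. Adding the costs proves the upper bound.

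For the converse, take the $k$-party intersection gate with $n=\lfloor k^k/2\rfloor$. By \eqref{EQ_Intersection} it has $2^s\leq3/2$, and by \eqref{EQ_Reduction} it needs $k^{k-O(1)}$ expected bits.
\end{proof}

\end{document}
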